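# Optimal Transport Readouts Need $2^{\Theta(n)}$ Data Prototypes in the Worst Case, in Every Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

OT-GNN describes a cloud of $n$ node embeddings in $\mathbb R^d$ by its quadratic Wasserstein distances to freely learned prototypes. It is known that $2nd+1$ free prototypes make this description injective. We determine what happens when the embeddings are fixed and the prototypes must be members of the data set. For every fixed $d\ge2$, the number of prototypes needed for universality is $2^{\Theta(n)}$ in the worst case, whereas $n+1$ suffice for $d=1$. The upper bound holds for all data sets, finite or infinite. The lower bound holds for every readout function, on a planar task that sum pooling solves exactly. Its coordinates have $O(n)$ bits; for polynomially bounded integer coordinates we prove a lower bound of $2^{\Omega(\sqrt n)}$. We also measure how far the Wasserstein kernel is from being definite: for fixed $d\ge2$, the least number of pieces covering the space of clouds, on each of which the kernel is definite, is $2^{\Theta(n)}$.

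## 1 Introduction

A graph neural network turns a graph into a cloud of node embeddings, which must then be summarized. The OT-GNN model of Chen, Bécigneul, Ganea, Barzilay and Jaakkola (2020) computes the Wasserstein distances from this cloud to a list of prototype clouds and passes them to a multilayer perceptron (MLP). Its authors prove two theorems. Such readouts are universal on compact sets of $n$-point clouds, and the underlying kernel is not definite.

The prototypes of OT-GNN are free parameters. They are introduced as convenient stand-ins for prototypical graphs, which would be hard to learn. Earlier non-parametric methods do use real graphs: the kernel of Togninalli et al. (2019) compares an input with the training graphs, and dissimilarity-space classifiers compare it with selected examples (Duin and Pękalska 2012). Real prototypes can be inspected and need no training. We ask whether the universality theorem can be improved so that the prototypes come from the data, and at what price.

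In Euclidean space there is no price. An affine basis of a data set determines every member through its distances. The second theorem of Chen et al. takes this argument away, since point clouds do not form a Euclidean space. It is then not even clear that finitely many members suffice for an infinite data set.

We show that finitely many always suffice, and that the right number is exponential in $n$. Free prototypes are therefore exponentially more economical than data prototypes in the worst case. As in the theorems of Chen et al., the encoder is fixed throughout: our statements concern the set of clouds that it produces.

**Our contributions.** First, we construct $2^{\lfloor (n-2)/6\rfloor}$ pairs of planar clouds such that no cloud of one pair can tell the two members of another pair apart, although their means differ. This gives a lower bound for every readout. Second, we prove a matching upper bound in each fixed dimension, through an $O(n)$-bit code that forces the optimal matching between clouds with equal codes. Third, we show that a lower bound of $2^{\lfloor\sqrt n/4\rfloor}$ survives for integer coordinates of size at most $n^{3/2}$. Finally, we turn the failure of definiteness into a tight count: in fixed dimension $d\geq2$, it takes $2^{\Theta(n)}$ definite pieces to cover the space of clouds.

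## 2 Preliminaries

### 2.1 Optimal Transport Geometry

**Kernels on point clouds.** A *cloud* is a multiset of $n$ points in $\mathbb R^d$, and $\mathcal X^n_d$ is the set of clouds. By Birkhoff's theorem, the two kernels of OT-GNN are given by matchings:

$$\mathcal W_{\mathrm{L2}}(X,Y)=\frac1n\min_{\pi\in S_n}\sum_i\|x_i-y_{\pi(i)}\|^2,\qquad \mathcal W_{\mathrm{dot}}(X,Y)=\frac1n\max_{\pi\in S_n}\sum_i\langle x_i,y_{\pi(i)}\rangle .$$

We write $c(X,Y)=n\,\mathcal W_{\mathrm{L2}}(X,Y)$ and $\|X\|^2=\sum_i\|x_i\|^2$. Then

$$c(X,Y)=\|X\|^2+\|Y\|^2-2n\,\mathcal W_{\mathrm{dot}}(X,Y).\tag{1}$$

Hence both kernels have the same optimal matchings. These matchings do not change when one of the clouds is translated or multiplied by a positive number.

**Two facts about optimal matchings.**

- *Restriction.* Any subset of the pairs of an optimal matching is optimal between its own endpoints. In particular, two pairs $x\to y$ and $x'\to y'$ satisfy $\langle x-x',y-y'\rangle\ge0$.
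- *Separation.* Let $X=\bigsqcup X_i$ and $Y=\bigsqcup Y_i$ with $|X_i|=|Y_i|$. Suppose each point of $X_i$ is strictly closer to every point of $Y_i$ than to any point of $Y\setminus Y_i$. Then every optimal matching maps $X_i$ onto $Y_i$.

To see the second fact, note that as many points leave $X_i$ as enter $Y_i$. Rematching these points within their blocks makes each altered pair strictly cheaper.

### 2.2 Free Prototypes and Data Prototypes

Let $\mathcal W$ be either kernel. Prototypes $Q_1,\dots,Q_M$ define the features

$$\Phi(X)=\big(\mathcal W(X,Q_1),\dots,\mathcal W(X,Q_M)\big).$$

A *readout* is $\rho\circ\Phi$ for an arbitrary function $\rho$. The prototypes **resolve** a set $\mathcal X\subseteq\mathcal X^n_d$ if $\Phi$ is injective on $\mathcal X$.

For compact $\mathcal X$, this is equivalent to universality with an MLP on top. If $\Phi$ is injective, it is a homeomorphism onto its image, and the theorems of Tietze and Cybenko (1989) show that MLP readouts are dense in $\mathcal C(\mathcal X)$. If $\Phi$ is not injective, they are not dense.

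**Free prototypes.** For a finite group $G\le O(D)$ and $2D$ generic vectors $q_j$, the functions $x\mapsto\max_{g\in G}\langle gx,q_j\rangle$ separate the $G$-orbits (Cahill et al. 2022). Thus $2nd$ free prototypes resolve all of $\mathcal X^n_d$ for $\mathcal W_{\mathrm{dot}}$. By (1), adding the zero cloud gives $2nd+1$ for $\mathcal W_{\mathrm{L2}}$.

**Data prototypes.** Let $M^*(n,d)$ be the least $M$ such that every set $\mathcal X\subseteq\mathcal X^n_d$ is resolved by at most $M$ *of its own members*. Our bounds on $M^*$ are the same for both kernels.

## 3 Constructions

### 3.1 A Comparator Made of Points

**The idea.** We place two small *core* points near the origin and surround them by $m$ levels of increasing size, each storing one bit. If two clouds store different strings, the optimal matching sends one unit of mass through the core. The core points of one cloud are then not matched with their counterparts in the other, and the information they carry is lost from the distance.

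The difficulty is that two differing bits may push mass in opposite directions and cancel. We prevent this as in a lexicographic comparator. Each differing bit pushes two units, while each level lets at most one unit through.

**One level.** Consider the five planar sites

$$a=(7,6),\qquad p=(0,3),\qquad o=(0,0),\qquad q=(0,-3),\qquad b=(7,-6).$$

Moving a unit from $a$ to $b$ costs $144$ directly, $134$ along $a\to p\to o\to q\to b$, and $170$ along $a\to o\to b$. If $p$ and $q$ hold one point each, only one unit can take the cheapest route. Further units go directly and avoid the origin.

**The clouds.** Let $n\ge8$, $m=\lfloor(n-2)/6\rfloor$ and $\lambda=10^4$. For $z\in\{0,1\}^m$ and $u,v\in[-1,1]$, the cloud $X(z,u,v)$ consists of the following levels.

- Level $0$, the core, has the two points $(u,1)$ and $(v,-1)$.
- Level $k$, for $1\le k\le m$, has one point at $\lambda^kp$, one at $\lambda^kq$, $1+2z_k$ at $\lambda^ka$, and $3-2z_k$ at $\lambda^kb$.
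- The remaining $n-6m-2\le5$ points are placed at $\lambda^ma$ and count as part of level $m$.

For $d>2$ we regard these clouds as lying in a coordinate plane.

**Proposition 1.** *Let $z\ne z'$, and suppose that $z_k=1$ and $z'_k=0$ at the smallest index $k$ where they differ. There is a number $D(z,z')$ such that for all $u,v,u',v'\in[-1,1]$,*

$$c\big(X(z,u,v),X(z',u',v')\big)=D(z,z')+u'^2+(u-v')^2+v^2 .$$

*Proof:* See Appendix A.1. The right-hand side contains no term $uu'$, which is the point of the construction.

### 3.2 A Short Code That Forces the Matching

For the upper bounds we sort all clouds into few classes within which optimal transport is trivial. It helps to allow two colors. The *sites* of a cloud are its distinct locations.

**Proposition 2.** *For every $d$ there is a constant $C$ with the following property. To each two-colored cloud of $N$ points in $\mathbb R^d$ one can assign a code and an ordering of its sites, using at most $2^{CN}$ codes in all, so that whenever two clouds have the same code:*

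*i) they have equally many sites, and their $i$-th sites carry the same number of points of each color;*

*ii) a matching between them, with colors ignored, is optimal if and only if it sends the $i$-th site to the $i$-th site for every $i$.*

*Proof:* See Appendix A.2. No assumption is made on the distances between points. The code locates each isolated cluster only roughly, and then describes the cluster again at its own scale.

## 4 Theoretical Analysis

### 4.1 Universality

**Theorem 1.** *The following hold for both $\mathcal W_{\mathrm{L2}}$ and $\mathcal W_{\mathrm{dot}}$.*

*i) $M^*(n,1)\le n+1$.*

*ii) For every $d\ge2$ there is a constant $C_d$ such that, for all $n\ge8$,*

$$2^{\lfloor (n-2)/6\rfloor}\le M^*(n,d)\le 2^{C_dn}.$$

*iii) For $n\ge8$ and $m=\lfloor(n-2)/6\rfloor$, there is a set $\mathcal D\subset\mathcal X^n_2$ of $2^{m+1}$ clouds, labelled by thresholding one coordinate of the mean, such that every readout with $M$ prototypes from $\mathcal D$ mislabels at least $2^m-M$ of them.*

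*Proof:* See Appendix B.1. The upper bound applies Proposition 2 to the union of two clouds that have not yet been told apart.

**Implications.** Universality can be achieved with data prototypes, and their number can be bounded independently of the data set. The worst-case price is a jump from $O(n)$ to $2^{\Theta(n)}$ prototypes as soon as $d\ge2$.

Part iii) is also a lower bound on sample size. Consider any learner that sees a test cloud only through its $\mathcal W$-values with $M$ training clouds. This includes nearest-neighbor rules and kernel machines built on any function of $\mathcal W$, definite or not. Under the uniform distribution on $\mathcal D$, its error is at least $\frac12(1-M2^{-m})$. Yet sum pooling solves the task exactly. So do two free prototypes collapsed to single points, because by (1) they recover a coordinate of the mean.

**Bounded precision.** The clouds in part iii) have integer coordinates with $O(n)$ bits. A superpolynomial separation does not depend on such a range of scales.

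**Theorem 2.** *Let $n\ge144$ and $m=\lfloor\sqrt n/4\rfloor$. There is a set $\mathcal D\subset\mathcal X^n_2$ of $2^{m+1}$ clouds with integer coordinates of absolute value at most $n^{3/2}$ such that:*

*i) the second coordinates of each cloud sum to $+1$ or $-1$, and this sum is its label;*

*ii) for either kernel, every readout with $M$ prototypes from $\mathcal D$ mislabels at least $2^m-M$ clouds.*

*Proof:* See Appendix B.2. In place of nested scales, each bit carries a copy of all earlier bits. This is the reason for the square root.

### 4.2 Definiteness

A symmetric kernel $\mathcal W$ is *positive definite* (p.d.) on a set if $\sum_{i,j}\alpha_i\alpha_j\mathcal W(X_i,X_j)\ge0$ for all finite families in the set and all real $\alpha_i$. It is *conditionally negative definite* (c.n.d.) if this sum is at most $0$ whenever $\sum_i\alpha_i=0$.

Chen et al. show that $\mathcal W_{\mathrm{dot}}$ is not p.d. and that $\mathcal W_{\mathrm{L2}}$ is not c.n.d. One might hope to repair this by splitting the space into a few regions. Let $\chi(n,d)$ be the least number of sets that cover $\mathcal X^n_d$ and on each of which $\mathcal W_{\mathrm{L2}}$ is c.n.d. Sorting shows that $\chi(n,1)=1$, and their theorem gives $\chi(2,2)\ge2$.

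**Theorem 3.** *For every $d\ge2$ there is a constant $C_d$ such that, for all $n\ge8$,*

$$\tfrac13\,2^{\lfloor(n-2)/6\rfloor}\le\chi(n,d)\le2^{C_dn}.$$

*The same bounds hold if $\mathcal W_{\mathrm{dot}}$ is required to be p.d. on each set. In the upper bound, each set is isometric to a subset of $\mathbb R^{nd}$ for the metric $\sqrt{\mathcal W_{\mathrm{L2}}}$.*

*Proof:* See Appendix B.3. The lower bound puts no regularity condition on the sets.

## 5 Related Work

**Related Work on Wasserstein Readouts.** Our starting point is the pair of theorems of Chen et al. (2020). The closest quantitative result is the linear bound for free prototypes of Cahill et al. (2022), where $\mathcal W_{\mathrm{dot}}$ appears as a max filter. Syed, Nambiar and Siegel (2026) prove lower bounds on the latent dimension of sum and Janossy pooling with freely chosen features; those bounds are polynomial in $n$ and $d$.

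Indefiniteness of assignment kernels goes back to Vert (2008), and Mixon and Qaddura (2022) characterize the groups whose max filter is p.d. These results decide whether definiteness holds on the whole space, while Theorem 3 counts the pieces needed to restore it.

**Related Work on Prototype Selection.** Selecting prototypes among the examples is standard in dissimilarity-based classification (Pękalska, Duin and Paclík 2006). The least size of a resolving subset of a metric space is its metric dimension (Slater 1975; Harary and Melter 1976), so for $\mathcal W_{\mathrm{L2}}$ the number $M^*(n,d)$ is the largest metric dimension of a set of clouds. We are not aware of an earlier superpolynomial lower bound on it, or of an earlier finite upper bound for $d\ge2$.

Ponnoprat (2020) shows that nearest-neighbor classification can be inconsistent on Wasserstein space. That obstruction uses measures with infinite support and is already present on the line.

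**Related Work on the Techniques.** We take from Andoni, Naor and Neiman (2018) the idea that points common to two clouds act as wires for transport. They use it to embed the square root of any finite metric in the quadratic Wasserstein space over $\mathbb R^3$, with arbitrarily small distortion. Their clouds have more points than the embedded space, whereas we need exponentially many clouds of a given size.

The code of Proposition 2 is a variant of compressed quadtrees. It is close in spirit to the linear-size decompositions of Callahan and Kosaraju (1995) and the metric compression of Indyk and Wagner (2017). What we add is that equal codes force the optimal matching exactly.

## 6 Conclusion

For a fixed encoder and a fixed dimension $d\ge2$, optimal transport readouts remain universal when their prototypes are taken from the data, but the worst-case number of prototypes rises from linear to $2^{\Theta(n)}$. The same order of growth counts the definite pieces of the Wasserstein kernel. We have not determined the constants in the exponents or their dependence on $d$. For polynomially bounded integer coordinates, the gap between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ remains open.

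## Appendix A. Further Details on the Constructions

### A.1 Proof of Proposition 1

We first solve one level with everything inside it collapsed to the origin.

**Lemma 1.** *Let $X$ and $Y$ be clouds supported on $\{a,p,o,q,b\}$. Suppose that each has one point at $p$, one at $q$, and $j\ge1$ at $o$. Suppose also that $X$ has $t\ge1$ more points than $Y$ at $a$, and $t$ fewer at $b$. Then in every optimal matching from $X$ to $Y$, exactly two pairs join $o$ with another site, namely $p\to o$ and $o\to q$.*

*Proof:* On the sites $(a,p,o,q,b)$, put

$$f=(-72,-9,0,14,72),\qquad g=(-72,-14,0,9,72).$$

Replacing the cost $\|x-y\|^2$ by $\|x-y\|^2+f(x)-g(y)$ changes the total cost of all matchings by the same amount. The new costs are as follows.

| $x\backslash y$ | $a$ | $p$ | $o$ | $q$ | $b$ |
|---|---|---|---|---|---|
| $a$ | **0** | **0** | 13 | 49 | **0** |
| $p$ | 121 | 5 | **0** | 18 | 49 |
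| $o$ | 157 | 23 | **0** | **0** | 13 |
| $q$ | 216 | 64 | 23 | 5 | **0** |
| $b$ | 288 | 216 | 157 | 121 | **0** |

A matching of new cost zero exists. It uses each of $a\to p$, $p\to o$, $o\to q$ and $q\to b$ once, uses $a\to b$ exactly $t-1$ times, and leaves the other points in place. Every optimal matching therefore uses only zero entries. Row $p$ forces $p\to o$, and column $q$ forces $o\to q$. No other zero entry joins $o$ with another site. $\square$

Now fix an optimal matching from $X=X(z,u,v)$ to $Y=X(z',u',v')$. For $1\le k\le m+1$, consider the pairs that join a point of level less than $k$ with a point of level at least $k$. We say that the *flux* $s_k$ is defined in the following three cases.

- $s_k=0$ if there are no such pairs.
- $s_k=+1$ if there are exactly two, and their outer endpoints are the point $\lambda^kp$ of $X$ and the point $\lambda^kq$ of $Y$.
- $s_k=-1$ if the same holds with $X$ and $Y$ exchanged.

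Trivially $s_{m+1}=0$.

**Lemma 2.** *For $k=m,\dots,1$, the flux $s_k$ is defined and*

$$s_k=\operatorname{sign}\big(s_{k+1}+2(z_k-z'_k)\big),\qquad\text{where }\operatorname{sign}0=0 .$$

*Proof:* Assume that $s_{k+1}$ is defined, and divide all coordinates by $\lambda^k$. Level $k$ now lies on $\{a,p,q,b\}$, where norms are below $10$. Call the points of lower levels *inner*. Their norms are below $10^{-3}$.

**1. The incoming unit.** Suppose $s_{k+1}=+1$. The point $\lambda p$ of $X$ is matched to a point $y$ of level at most $k$. We claim that $y$ is located at $a$.

If not, the second coordinate of $y$ is at most $3$. The cloud $Y$ has a point at $a$, and its partner $x$ has level at most $k$. Hence

$$\langle\lambda p-x,\;y-a\rangle\le-9\lambda+10\cdot20<0,$$

which contradicts the restriction property. In the same way, the point $\lambda q$ of $Y$ is matched with a point of $X$ at $b$. Delete these two pairs.

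If $s_{k+1}=-1$, do the same with $X$ and $Y$ exchanged. If $s_{k+1}=0$, delete nothing.

In all cases, the remaining points of level at most $k$ are matched among themselves. The two clouds have equally many remaining points of level $k$, at most $11$ each. The number of these at $a$ in $X$ exceeds the number in $Y$ by

$$t=s_{k+1}+2(z_k-z_k'),$$

and the corresponding difference at $b$ is $-t$.

**2. Collapsing the inner points.** Take the remaining pairs that have an endpoint of level $k$. They involve the same number of inner points from $X$ and from $Y$. If this number is zero, the inner points are matched among themselves, and we add one such pair. We obtain an optimal matching with at most $22$ pairs and with $j\ge1$ inner points on each side.

Move these inner points to $o$. This changes the cost of any pair by less than $0.021$, and so changes the cost of any matching between these endpoints by less than $1/2$. The collapsed matching is therefore within less than $1$ of optimal. All collapsed costs are integers, so it is optimal.

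**3. The outgoing unit.** If $t\ge1$, Lemma 1 gives $s_k=+1$. If $t\le-1$, it gives $s_k=-1$ after exchanging the clouds. If $t=0$, the two collapsed clouds coincide and the optimal cost is zero. No inner point is then matched with a point of level $k$, so $s_k=0$. $\square$

Let $k$ be the smallest index with $z_k\neq z_k'$, so that $z_k-z'_k=1$. Since $|s_{k+1}|\le1$, Lemma 2 gives $s_k=+1$. The bits below $k$ agree, so $s_1=+1$.

Thus, in the original coordinates, the point $\lambda p$ of $X$ is matched to a core point of $Y$. If this point were $(v',-1)$, then $(u',1)$ would be matched with a core point $x$ of $X$, and

$$\langle\lambda p-x,\;(v',-1)-(u',1)\rangle\le-6\lambda+4<0 .$$

This is impossible, so $\lambda p\to(u',1)$. Likewise $(v,-1)\to\lambda q$, and the remaining core pair is $(u,1)\to(v',-1)$. These three pairs cost

$$u'^2+(u-v')^2+v^2+2(3\lambda-1)^2+4 .$$

The other pairs form an optimal matching between two multisets that depend only on $z$ and $z'$. This proves Proposition 1. $\square$

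### A.2 Proof of Proposition 2

We define the code recursively. Let $S$ be the set of sites. If $|S|=1$, the code is a special symbol followed by the two color multiplicities in unary, each ending with a separator. Assume now that $|S|\ge2$.

**1. Clusters.** Call a nonempty proper subset $T\subset S$ *isolated* if

$$\operatorname{dist}(T,S\setminus T)>8\operatorname{diam}T .$$

Singletons are isolated. Two isolated sets that intersect are nested. Otherwise there are points $x\in T_1\cap T_2$, $x_1\in T_1\setminus T_2$ and $x_2\in T_2\setminus T_1$, and each of $\|x-x_1\|$ and $\|x-x_2\|$ exceeds eight times the other. The maximal isolated sets $S_1,\dots,S_h$ therefore partition $S$, with $h\ge2$.

Choose $r_i\in S_i$ and put $R=\{r_1,\dots,r_h\}$. Let $\rho_i$ be the distance from $r_i$ to the nearest other point of $R$. Isolation gives

$$\operatorname{diam}S_i\le\rho_i/8 .\tag{2}$$

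We also have

$$\operatorname{dist}(T,R\setminus T)\le12\operatorname{diam}T\qquad\text{for all }T\subset R\text{ with }2\le|T|<h.\tag{3}$$

To prove (3), let $\delta=\operatorname{diam}T$ and let $U$ be the union of the $S_i$ with $r_i\in T$. By (2), each of these has diameter at most $\delta/8$, so $\operatorname{diam}U\le5\delta/4$. By maximality $U$ is not isolated. Hence some $S_j$ outside $U$ lies within $10\delta$ of $U$, and isolation of $S_j$ gives $\operatorname{diam}S_j\le10\delta/8$. It follows that $\operatorname{dist}(T,r_j)\le\delta/8+10\delta+10\delta/8<12\delta$.

**2. A tree of cubes.** Translate and rescale the cloud so that $R\subset[0,1)^d$ and $\operatorname{diam}R=1/2$. Put $\kappa=12d$ and $\beta=2\kappa+3$. Consider the half-open $\beta$-adic subcubes of $[0,1)^d$, each of which has $\beta^d$ children.

Call a cube of side $\ell$ *split* if it contains some $r_i$ with $\rho_i\le\kappa\ell$. The unit cube is split, and so is the parent of every split cube. The *cell* of $r_i$ is the largest cube that contains it and is not split. Its side is less than $\rho_i/\kappa$, so

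$$\text{the cell of }r_i\text{ has diameter less than }\rho_i/8 .\tag{4}$$

In particular, it contains no other point of $R$.

**Lemma 3.** *There are at most $1+2^{d+1}h$ split cubes.*

*Proof:* Let $\nu(\ell)$ be the least number of parts in a partition of $R$ into sets of diameter at most $\ell$. Fix $j\ge1$, let $\ell=\beta^{-j}$, and take a partition with $\nu(\ell)$ parts. Call a part *crowded* if another part lies within distance $\kappa\ell$ of it, and let $n_j$ be the number of crowded parts.

Since $\ell<1/2$, no part is all of $R$. By (3), every part with at least two points is crowded. Hence every $r_i$ with $\rho_i\le\kappa\ell$ lies in a crowded part. A part meets at most $2^d$ cubes of side $\ell$, so at most $2^dn_j$ cubes of this side are split.

Join two crowded parts when they lie within $\kappa\ell$ of each other. This graph has no isolated vertex, so a minimal edge cover partitions its vertices into stars with at least two vertices each. The union of the parts in a star has diameter at most $(2\kappa+3)\ell=\beta\ell$. Merging each star gives

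$$\nu(\beta^{-j+1})\le\nu(\beta^{-j})-n_j/2 .$$

Summing over $j$ yields $\sum_jn_j\le2h$. Adding the unit cube proves the lemma. $\square$

**3. The code.** Traverse the split cubes depth first. For each child of a split cube, record whether it is split, is a cell, or contains no point of $R$. Renumber the clusters in the order in which their cells appear. Then append the recursively defined codes of the colored clouds on $S_1,\dots,S_h$. The sites are ordered as they appear in this recursion.

The resulting string uses a fixed finite alphabet and can be parsed uniquely. By Lemma 3, a step with $h$ clusters writes at most $\beta^d(1+2^{d+1}h)$ symbols. The recursion tree has at most $N$ leaves and each internal node has at least two children, so the values of $h$ sum to at most $2N$. The leaves write $O(N)$ symbols in total. The code thus has length $O_d(N)$, and there are at most $2^{CN}$ codes. Statement i) follows from unique parsing.

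**4. Equal codes force the matching.** We use induction on the number of sites, the case of one site being trivial. Take two clouds with the same code, and mark the objects of the second with primes. Normalize each cloud as in step 2, which does not change the optimal matchings.

The points $r_i$ and $r_i'$ have the same cell, so $\|r_i-r'_i\|<\rho_i/8$ by (4). If $r_k$ is a nearest neighbor of $r_i$ in $R$, then $\rho_k\le\rho_i$, and therefore

$$\rho'_i\le\|r'_i-r'_k\|\le\tfrac54\rho_i .$$

By (2), the set $S_i$ lies within $\frac4{32}\rho_i$ of $r_i$, and $S'_i$ lies within $\frac18\rho_i+\frac5{32}\rho_i=\frac9{32}\rho_i$ of $r_i$.

Let $x\in S_i$. Every point of $S'_i$ is within $\frac{13}{32}\rho_i$ of $x$. For $j\ne i$ we have $\|r_i-r_j\|\ge\max(\rho_i,\rho_j)$, so every point of $S'_j$ is at distance at least

$$\tfrac{19}{32}\|r_i-r_j\|\ge\tfrac{19}{32}\rho_i$$

from $x$. The clouds on $S_i$ and $S_i'$ have the same code, hence the same number of points. By the separation property, every optimal matching maps the first onto the second. By restriction and induction, it sends each site to the corresponding site.

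Conversely, all matchings that respect the sites have the same cost, so they are all optimal. $\square$

## Appendix B. Theoretical Results

### B.1 Proof of Theorem 1

**1. Dimension one.** Identify each cloud with its sorted vector in $\mathbb R^n$. Then $c(X,Y)=\|X-Y\|^2$ and $n\mathcal W_{\mathrm{dot}}(X,Y)=\langle X,Y\rangle$. Choose at most $n+1$ members of $\mathcal X$ that affinely span it.

Suppose $X,Y\in\mathcal X$ have the same features. The function $Q\mapsto\mathcal W(X,Q)-\mathcal W(Y,Q)$ is affine and vanishes on the prototypes, so it vanishes at $X$ and at $Y$. For either kernel, subtracting these two equations gives $\|X-Y\|^2=0$.

**2. The lower bound.** Let

$$\mathcal D=\{X(z,u,0):z\in\{0,1\}^m,\ u=\pm1\},$$

with label $u$. The first coordinates of $X(z,u,0)$ sum to $u$ plus a constant independent of $z$. The label is therefore a threshold of the mean.

For $z\ne z'$, Proposition 1 and the symmetry of $c$ show that $c(X(z,u,0),X(z',u',0))$ does not depend on $u,u'\in\{\pm1\}$. The clouds $X(z,1,0)$ and $X(z,-1,0)$ have equal norms, so by (1) the same is true of $\mathcal W_{\mathrm{dot}}$.

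Any $M$ prototypes from $\mathcal D$ involve at most $M$ strings. For each of the other strings $z$, of which there are at least $2^m-M$, the clouds $X(z,\pm1,0)$ have identical features and opposite labels. This proves iii) and the lower bound in ii).

**3. The upper bound.** Let $\mathcal X\subseteq\mathcal X^n_d$. Start with no prototypes. At step $j$, if the current prototypes do not resolve $\mathcal X$, choose distinct $X_j,Y_j\in\mathcal X$ with identical features and add both as prototypes.

Let $Z_j$ be the union of $X_j$ and $Y_j$, a cloud of $2n$ points colored by origin. We claim that the clouds $Z_j$ have distinct codes. The process then stops after at most $2^{2Cn}$ steps, with at most twice that many prototypes.

Suppose $Z_i$ and $Z_j$ have the same code, with $i<j$. By Proposition 2, some optimal matching between them preserves colors. Hence

$$c(Z_i,Z_j)=c(X_i,X_j)+c(Y_i,Y_j).$$

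Neither $X_i$ nor $Y_i$ distinguishes $X_j$ from $Y_j$, so

$$c(X_i,X_j)+c(Y_i,Y_j)=c(X_i,Y_j)+c(Y_i,X_j).$$

For $\mathcal W_{\mathrm{dot}}$ this follows from (1), because the four norms cancel.

Consequently, the union of optimal matchings $X_i\to Y_j$ and $Y_i\to X_j$ is an optimal matching from $Z_i$ to $Z_j$ that exchanges the colors. By Proposition 2 ii), it sends each site to the corresponding site. The multiplicity of $X_i$ at a site thus equals that of $Y_j$ at the corresponding site. By Proposition 2 i), the latter equals the multiplicity of $Y_i$ at the original site. So $X_i=Y_i$, a contradiction. $\square$

### B.2 Proof of Theorem 2

**1. Two rails and a row of stones.** For $h\in[-\frac16,\frac16]^K$, take the *rail* points $(j,\pm1)$ for $j=0,\dots,2K$, and the *stones* $(2w-1,h_w)$ for $w=1,\dots,K$. Add a *terminal* point at $(0,-1)$ to obtain $G_0(h)$, or at $(2K,1)$ to obtain $G_1(h)$. Each of these clouds has $5K+3$ points.

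**Lemma 4.** *For $h,h'\in[-\frac16,\frac16]^K$ and $i\in\{0,1\}$, we have $c(G_i(h),G_i(h'))=\|h-h'\|^2$. Moreover,*

$$c(G_0(h),G_1(h'))=\|h-h'\|^2+2K+\min_w\gamma_w,$$

*where*

$$\gamma_w=(1+h'_w)^2+(1-h_w)^2-(h_w-h'_w)^2=2(1-h_w+h'_w+h_wh'_w).$$

*Proof:* In the first case, matching corresponding points pairs every point with a nearest point of the other cloud, so it is optimal.

For the second case, fix $w$. Shift points in unit steps along the lower rail from $(0,-1)$ to $(2w-1,-1)$, and from there to stone $w$ of $G_1(h')$. Send stone $w$ of $G_0(h)$ to $(2w-1,1)$, and continue in unit steps to $(2K,1)$. Match all other points with their counterparts. The cost is $\|h-h'\|^2+2K+\gamma_w$.

For the reverse inequality, let $\gamma=\min_w\gamma_w$, and note that $1\le\gamma\le3$. Index the rail points and stones by $s$, with positions $x_s$ in the first cloud and $y_s$ in the second. Each terminal has the index of the rail point on which it lies. Define

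$$\psi(s)=\begin{cases}0&\text{on the lower rail},\\ \gamma&\text{on the upper rail},\\ (1+h'_w)^2&\text{on stone }w,\end{cases}$$

and let $\phi(s)$ be $\psi(s)$ plus the first coordinate of $s$. We claim that

$$\|x_s-y_t\|^2\ge\|x_s-y_s\|^2+\phi(t)-\phi(s)\qquad\text{for all }s,t.\tag{5}$$

Let $\Delta$ be the first coordinate of $t$ minus that of $s$. It is an integer, so $\Delta^2\ge\Delta$. Except when $s$ and $t$ are distinct stones, it is enough to compare the squared vertical distance with $\|x_s-y_s\|^2+\psi(t)-\psi(s)$.

- If $s$ and $t$ are on the rails, use $0\le\gamma\le4$.
- If $s$ is on the lower rail and $t$ is a stone, or if $s=t$, there is equality.
- If $s$ is on the upper rail and $t$ is stone $w$, use $4h'_w\le\gamma$.
- If $s$ is stone $w$ and $t$ is on the upper rail, use $\gamma\le\gamma_w$.
- If $s$ is a stone and $t$ is on the lower rail, use $\|x_s-y_s\|^2\le\frac19<\psi(s)$.
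- If $s$ and $t$ are distinct stones, use $\Delta^2-\Delta\ge2>\psi(t)$ together with $\|x_s-y_s\|^2<\psi(s)$.

Sum (5) over any matching. The values of $\phi$ cancel except at the terminals, leaving $\|h-h'\|^2+2K+\gamma$. $\square$

**2. The clouds.** We have $m\ge3$. Put $\delta=1/(2m)\le1/6$. For $z\in\{0,1\}^m$ and a label $u=\pm1$, define

$$\sigma_k=\big(u,(-1)^{z_1},\dots,(-1)^{z_{k-1}}\big)\in\{\pm1\}^k .$$

The cloud $Y(z,u)$ consists of the following blocks.

- For $k=1,\dots,m$, it contains $G_{z_k}(\delta\sigma_k,-\delta\sigma_k)$, which has $K=2k$ stones, translated by $(20mk,0)$.
- It contains the single point $(0,\delta u)$.
- The last block has one point $(-20m,\theta)$, where $-\theta\in[-m,m]$ is the sum of the second coordinates of the terminals. All remaining points are placed at $(-20m,0)$.

Before adding the remaining points we have used $5m^2+8m+2\le16m^2\le n$ points. The second coordinates sum to $\delta u$, and $\|Y(z,1)\|=\|Y(z,-1)\|$.

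Over all choices of $(z,u)$, each block stays in a region of diameter at most $5m$, and these regions are at least $16m$ apart. By the separation property, $c$ is the sum of the costs of the blocks.

**3. The labels cancel.** Compare $Y(z,u)$ with $Y(z',u')$ for $z\ne z'$. Let $e=1$ if $u=u'$, and $e=0$ otherwise. We list all terms of the cost that depend on the labels.

The single point contributes $4\delta^2(1-e)$. In each of the $m$ rail blocks, the term $\|h-h'\|^2$ contributes $8\delta^2(1-e)$.

A block with $z_k\ne z'_k$ also has the term $\min_w\gamma_w$. If $\sigma_k=\sigma'_k$, this term equals $2(1+\delta^2)$. Otherwise some stone has $(h_w,h'_w)=(\delta,-\delta)$, whichever cloud plays the role of $G_0$, and the term equals $2(1-2\delta-\delta^2)$.

Among the indices with $z_k\ne z'_k$, only the smallest can have $\sigma_k=\sigma'_k$, and it does so exactly when $e=1$. These terms therefore contribute $4\delta(1+\delta)e$, up to a quantity independent of the labels. The total is

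$$(8m+4)\delta^2(1-e)+4\delta(1+\delta)e .$$

Since $\delta=1/(2m)$, the two coefficients are equal. The cost does not depend on the labels, and by (1) neither does $\mathcal W_{\mathrm{dot}}$.

Finally, multiply all coordinates by $2m$. They become integers of absolute value at most $2m(20m^2+4m)\le48m^3\le n^{3/2}$, and the second coordinates now sum to $u$. The counting argument in step 2 of Appendix B.1 completes the proof. $\square$

### B.3 Proof of Theorem 3

**1. The upper bound.** Give all points the same color, and partition $\mathcal X^n_d$ by the codes of Proposition 2. List the points of each cloud in the order of its sites, obtaining a vector in $\mathbb R^{nd}$. Within a class the identity matching is optimal, so

$$\mathcal W_{\mathrm{L2}}(X,Y)=\tfrac1n\|X-Y\|^2,\qquad\mathcal W_{\mathrm{dot}}(X,Y)=\tfrac1n\langle X,Y\rangle .$$

On that class the first kernel is c.n.d. and the second is p.d.

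**2. The lower bound.** By (1), if $\mathcal W_{\mathrm{dot}}$ is p.d. on a set, then $c$ is c.n.d. on it. It suffices to treat $c$.

Put $F_z(u)=X(z,u,-u)$, and call $\{F_z(u):u\in[-1,1]\}$ the *fiber* of $z$. Matching corresponding points gives

$$c(F_z(u),F_z(u'))\le2(u-u')^2 .\tag{6}$$

For $z\ne z'$, Proposition 1 gives a number $D$ depending only on $\{z,z'\}$ such that

$$c(F_z(u),F_{z'}(u'))=D+2u^2+2u'^2+2uu' .\tag{7}$$

Suppose a set contains two distinct members $F_z(u_z)$ and $F_z(w_z)$ of each of four fibers. Give these members the coefficients $1/(u_z-w_z)$ and $-1/(u_z-w_z)$. The eight coefficients sum to zero.

Consider the resulting quadratic form of $c$. By (6), each of the four fibers contributes at least $-4$. By (7), each of the twelve ordered pairs of distinct fibers contributes exactly $2$, since only the term $2uu'$ survives. The form is at least $24-16>0$, so $c$ is not c.n.d. on the set.

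Hence a set on which $c$ is c.n.d. contains two members of at most three fibers. Every fiber is infinite, so in any finite cover some set contains two of its members. There are $2^m$ fibers, and the cover must have at least $2^m/3$ sets. $\square$
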